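# Listing Explanations for Decision Trees: The Krom Frontier and the Price of Independent Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain theory states how the Boolean conditions tested by a decision tree are related. Krom theories are known to keep subset-minimal contrastive explanations easy to list. We prove a converse and determine the cost of leaving the Krom class.

To each theory $R$ we attach an integer $\rho(R)$, which for Boolean $R$ equals 1 exactly when $R$ is Krom. Fix $R$, and consider trees over $k$ independent copies of $R$ and any number of unconstrained conditions. If $\rho(R)>1$, neither contrastive nor abductive subset-minimal explanations can be listed in output-polynomial time unless P = NP. For every $R$, up to factors quasi-polynomial in the input and output size, the infimum of the bases $b$ for which they can be listed in time $b^k$ is $\rho(R)^\sigma$. Here $2^\sigma$ is the corresponding base for CNF satisfiability, and the equality requires no complexity assumption.

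The upper bound rests on a dualization algorithm that also handles products of arbitrary explicitly given lattices in quasi-polynomial time. We further obtain a dichotomy for all finite constraint languages over finite domains.

## 1 Introduction

**Motivations** A prediction can be explained in two complementary ways. An *abductive* explanation gives characteristics of the instance that guarantee the prediction. A *contrastive* explanation gives characteristics whose change overturns it [Ignatiev *et al.*, 2020]. For a decision tree, the characteristics can be taken to be the Boolean conditions at its nodes. These conditions are logically related, so explanations must respect a *domain theory*.

Audemard *et al.* [2023] studied how such a theory affects the complexity of explanation. Their main positive result concerns Krom (2-CNF) theories, which include the encodings of numerical attributes: all subset-minimal contrastive explanations can then be computed in polynomial time. For Horn theories and closed-world categorical attributes, they showed that these explanations can be exponentially numerous.

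A small example shows the difference. A tree refuses Carol an insurance contract, and one of its leaves would accept her if her income reached 30 and she were not a lodger. There is one least way to meet the first requirement: change the threshold conditions that lie between her income and 30. Her housing status, however, takes exactly one of the values *owner*, *tenant* and *lodger*. The second requirement can therefore be met in two incomparable ways. With $k$ such attributes, one leaf may give $2^k$ explanations.

This counting argument leaves the main algorithmic questions open. When there are few explanations, can they be found quickly? Is any other kind of theory as well behaved as the Krom ones? If not, what does a given theory cost?

**Contributions** We answer these questions using the *branching number* $\rho(\Sigma)$. It is the largest number of minimal ways of moving a model of $\Sigma$ into one leaf. It is multiplicative over independent theories, and it equals $q-1$ for a closed-world categorical attribute with $q$ values.

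We consider four tasks: listing the subset-minimal contrastive explanations, listing the subset-minimal abductive ones, listing the most general abductive ones, and deciding whether a condition occurs in a subset-minimal explanation. Below, $N$ is the size of the input plus the output.

- **Every non-Krom theory is hard.** For each fixed non-Krom $R$, the four tasks are hard under independent copies of $R$, with unconstrained conditions allowed (Proposition 2). This already applies to one-hot encoded attributes with three values.
- **The branching number bounds the cost.** For independent tractable theories of bounded branching number, subset-minimal contrastive explanations can be listed in time $\rho(\Sigma)N^{O(1)}$, and abductive ones in time $\rho(\Sigma)N^{O(\log N)}$. Categorical attributes of any size may be added (Propositions 3 and 5).
- **The bounds match.** For each fixed $R$, all four tasks under $k$ independent copies of $R$ have the same exponential complexity as CNF satisfiability on $k\log_2\rho(R)$ variables (Proposition 6).
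- **All finite constraint languages are classified.** Over any finite domain, the frontier for the four tasks is the existence of a particular kind of majority polymorphism (Proposition 8).

Table 1 gives the Boolean classification. Its positive entries follow from earlier work. Its hardness entries are proved here for every language in the column.

| Task | Krom | Horn, dual Horn or affine, but not Krom | Any other language |
|---|---|---|---|
| One subset-minimal abductive or contrastive explanation | P | P | hard |
| One minimum-size contrastive explanation | P | hard | hard |
| Relevance of a condition | P | hard | hard |
| All subset-minimal contrastive explanations | P | hard | hard |
| All subset-minimal abductive explanations | QP | hard | hard |
| All most general abductive explanations | QP | hard | hard |

*Table 1: Explaining a decision tree under a theory built from a fixed finite Boolean language containing equality. P means polynomial in the input, and QP means quasi-polynomial in the input plus the output. "Hard" is defined in Section 2 and excludes output-polynomial time unless P = NP.*

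The abductive algorithm has a consequence outside explanation. Dualization over a product of arbitrary explicitly given lattices takes time $N^{O(\log N)}$ (Proposition 4). The previous bounds known to us either have an exponent that grows with the width of the factors [Elbassioni, 2009] or require distributivity [Elbassioni, 2020].

## 2 Preliminaries

**Classification** Let $V$ be a finite set of variables, each with an explicitly given finite domain. An *instance* assigns a value to every variable. We write $\Delta(\boldsymbol x,\boldsymbol y)$ for the set of variables on which two instances differ. A *box* is a set of instances obtained by restricting each variable to a subset of its domain.

A *decision tree* $f$ is a binary tree with tests $(v=a)$ at its internal nodes and classes 0 or 1 at its leaves. The instances that reach a leaf form a box. With Boolean variables standing for conditions, this is the setting of Audemard *et al.* [2023]. Larger domains let us also treat explanations made of attributes.

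**Domain theories** A *theory* $\Sigma$ describes a nonempty set $[\Sigma]$ of instances, its *models*. A class of theories is *tractable* if one can decide in polynomial time whether a given box contains a model. For Boolean theories this is polynomial-time clausal entailment.

A Boolean theory is *Krom* if it is equivalent to a 2-CNF formula. This holds exactly when its models are closed under coordinatewise majority [Schaefer, 1978]. A *categorical* theory says that exactly one of $q\ge2$ Boolean variables is true.

Theories are *independent* if their sets of variables are disjoint. We write $R^k$ for a conjunction of $k$ independent copies of $R$, together with any number of unconstrained variables.

**Complexity** All algorithms are deterministic. We write $\mathrm{qp}(N)$ for $2^{(\log N)^{O(1)}}$. A decision or search task is *hard* if it is NP-hard. A listing task is *hard* if solving it in time $N^{O(1)}$ implies P = NP, and solving it in time $\mathrm{qp}(N)$ puts NP in quasi-polynomial time.

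**Satisfiability** A *formula of shape* $(p_1,\dots,p_k)$ is a conjunction of clauses over variables $a_1,\dots,a_k$, where $a_i$ has at most $p_i$ values and literals have the form $(a_i\in S)$. It is *$p$-ary* if all $p_i$ equal $p$. It is a *nogood formula* if each clause forbids one partial assignment, called a *nogood*. A *SAT call* returns a model of a formula or reports that there is none. By self-reduction, it can be answered with polynomially many satisfiability tests of the same shape.

Let $\sigma\in[0,1]$ be the infimum of the $c\ge0$ such that satisfiability of Boolean CNF formulae with $n$ variables and size $N$ is decidable in time $2^{cn}\mathrm{qp}(N)$. We assume nothing about its value. The Strong Exponential Time Hypothesis would give $\sigma=1$.

The next lemma combines the width reduction of Schuler [2005] with a standard grouping of variables.

**Lemma 1.** *Fix $p,p'\ge2$ and $\varepsilon>0$. From a $p$-ary formula $F$ with $k$ variables and size $N$, one can build in time $2^{\varepsilon k}N^{O(1)}$ at most $2^{\varepsilon k}$ $p'$-ary nogood formulae, such that $F$ is satisfiable if and only if one of them is. Each has size $N^{O(1)}$ and $k'$ variables, where $(p')^{k'}=O(2^{\varepsilon k}p^k)$.*

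*Proof.* Let $F$ have $M\ge1$ clauses, each with at most one literal per variable. Put $h=\lceil(p/\varepsilon)\log_2(M+1)\rceil$.

For a nonempty box $Q$ of assignments, form $F_Q$ as follows. Delete the literals that are false throughout $Q$, cut each clause that still has more than $h$ literals to its first $h$, and add unary clauses defining $Q$. Every model of $F_Q$ satisfies $F$.

Each cut clause defines a child of $Q$: the sub-box on which its $h$ retained literals are false, if this is nonempty. A model of $F$ in $Q$ either satisfies $F_Q$ or lies in a child. Passing to a child removes at least $h$ values from the domains. The tree rooted at the full box thus has depth at most $pk/h$, and at most $(M+1)^{pk/h}\le2^{\varepsilon k}$ nodes. So $F$ is satisfiable if and only if some $F_Q$ in this tree is.

Split the variables into groups of at most $g=\lceil(\log_2p')/\varepsilon\rceil$, using $\lceil k/g\rceil$ groups. Encode each group surjectively by $g'$ variables with $p'$ values, where $g'$ is least with $(p')^{g'}\ge p^g$. Then $(p')^{k'}\le(p'p^g)^{\lceil k/g\rceil}=O(2^{\varepsilon k}p^k)$. A clause of $F_Q$ depends on at most $hg'$ new variables, so it can be replaced by $(p')^{hg'}=N^{O(1)}$ nogoods or fewer. □

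## 3 Explanations

Since the instance is known, we identify a characteristic with its variable.

**Definition 1.** *Let $f$ be a decision tree, $\Sigma$ a theory, and $\boldsymbol x\in[\Sigma]$.*

- *A* contrastive explanation *is a set $\Delta(\boldsymbol x,\boldsymbol y)$ with $\boldsymbol y\in[\Sigma]$ and $f(\boldsymbol y)\ne f(\boldsymbol x)$.*
- *An* abductive explanation *is a set $t\subseteq V$ such that every model agreeing with $\boldsymbol x$ on $t$ has class $f(\boldsymbol x)$.*

A set is abductive exactly when it meets every contrastive explanation. A variable is *relevant* if it belongs to a subset-minimal contrastive explanation. By hitting-set duality, this is equivalent to belonging to a subset-minimal abductive one [Ignatiev *et al.*, 2020].

**Definition 2.** *The* coverage *of $t\subseteq V$ is the set of models agreeing with $\boldsymbol x$ on $t$. Its* closure *$\mathrm{cl}(t)$ is the set of variables on which all these models agree with $\boldsymbol x$. A* most general explanation *is an inclusion-minimal closed abductive explanation.*

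A larger coverage means a smaller closure. Most general explanations therefore represent the coverage-based prime-implicant explanations of Cooper and Amgoud [2023], one for each maximal coverage. Closed sets form a lattice under inclusion, and $V\setminus\Delta(\boldsymbol x,\boldsymbol y)$ is closed for every model $\boldsymbol y$. Every most general explanation is the closure of a subset-minimal abductive one.

We name the four tasks as follows:

- **(C)** list the subset-minimal contrastive explanations;
- **(A)** list the subset-minimal abductive explanations;
- **(G)** list the most general explanations;
- **(Rel)** decide whether a given variable is relevant.

The following results are known.

- *Without a theory.* Tasks (C) and (Rel) are polynomial [Huang *et al.*, 2021]. Task (A) is at least as hard as hypergraph dualization [de Colnet and Marquis, 2022], and it is quasi-polynomial by the algorithm of Fredman and Khachiyan [1996]. For dualization itself, see [Kobayashi *et al.*, 2026] for a conditional lower bound and [arXiv:2612.11633] for an improved exponent. We do not optimize quasi-polynomial factors.
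- *With a theory.* One subset-minimal explanation of either kind can be found in polynomial time under a tractable theory. Task (C) is polynomial under a Krom theory. Finding a minimum-size contrastive explanation is NP-hard under Horn theories [Audemard *et al.*, 2023].
- *In related settings.* Maximal models of Horn formulae cannot be listed in output-polynomial time unless P = NP [Kavvadias *et al.*, 2000]. Behrisch *et al.* [2019] classify distance problems between Boolean models. Carbonnel *et al.* [2023] classify languages of tests for explaining multivariate trees. Amadori *et al.* [2026] study (G) for tree ensembles over numerical attributes.

## 4 The Price of Domain Theories

**The branching number** We start with the parameter that governs all our results.

**Definition 3.** *A* repair *of $\boldsymbol x\in[\Sigma]$ to a box $\gamma$ is an inclusion-minimal member of $\{\Delta(\boldsymbol x,\boldsymbol y):\boldsymbol y\in[\Sigma]\cap\gamma\}$. The* branching number *$\rho(\Sigma)$ is the largest number of repairs over all $\boldsymbol x$ and $\gamma$.*

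**Proposition 1.**

1. *Under a conjunction of independent theories, the repairs are the unions of one repair from each theory. Hence $\rho$ is multiplicative.*
2. *A Boolean theory has branching number 1 if and only if it is Krom.*
3. *A categorical theory with $q$ variables has branching number $q-1$.*
4. *For fixed $r$, repairs can be listed in polynomial time under tractable theories with $\rho\le r$.*

*Proof.* (1) The models in a box form a Cartesian product.

(2) Suppose the models are closed under majority. For models $\boldsymbol y,\boldsymbol z\in\gamma$, the majority $\boldsymbol w$ of $\boldsymbol x,\boldsymbol y,\boldsymbol z$ lies in $\gamma$ and satisfies $\Delta(\boldsymbol x,\boldsymbol w)=\Delta(\boldsymbol x,\boldsymbol y)\cap\Delta(\boldsymbol x,\boldsymbol z)$. So any two repairs coincide. This direction is due to Audemard *et al.* [2023], with another proof.

Conversely, let $\rho=1$, take models $\boldsymbol x,\boldsymbol y,\boldsymbol z$, and let $\gamma$ be the smallest box containing $\boldsymbol y$ and $\boldsymbol z$. The unique repair is included in both $\Delta(\boldsymbol x,\boldsymbol y)$ and $\Delta(\boldsymbol x,\boldsymbol z)$. A model in $\gamma$ realizing it agrees with $\boldsymbol x$ wherever $\boldsymbol y$ or $\boldsymbol z$ does. It agrees with $\boldsymbol y$ and $\boldsymbol z$ elsewhere, so it is the majority of the three.

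(3) Let $e_0$ be the true variable of $\boldsymbol x$. The nonempty difference sets are the $q-1$ pairs $\{e_0,e_a\}$. All are repairs to the box $e_0=0$.

(4) Suppose some model in $\gamma$ agrees with $\boldsymbol x$ on a set $t$. Enlarge $t$ greedily while this remains true. The complement of the final set is a repair disjoint from $t$. Once $j$ repairs are known, any other repair misses an element of each. It therefore suffices to try all sets $t$ of size at most $j\le r$ that meet the known repairs. □

**$\Sigma$ consists of copies of a theory with $\rho>1$** Two repairs in a single box are enough to encode satisfiability. The reductions hide solutions among polynomially many easy outputs, a strategy that goes back to Lawler *et al.* [1980]; see also [Gurvich and Khachiyan, 1999].

**Proposition 2.** *Fix a theory $R$ with $\rho=\rho(R)\ge2$, and one of the four tasks. Suppose that under $R^k$ the task can be solved within a time-constructible bound $T(k,N)$, nondecreasing in $N$. Then satisfiability of $\rho$-ary nogood formulae with $k-1$ variables and size $N$ is decidable in time $N^{O(1)}T(k,N^{O(1)})$. In particular, all four tasks are hard under $R^k$.*

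*Proof.* Let $W$ be the set of variables of $R$. Choose a model $\boldsymbol z$ and a box $\gamma$ with repairs $c_1,\dots,c_\rho$, realized by models $\boldsymbol y_1,\dots,\boldsymbol y_\rho\in\gamma$. The repairs are pairwise incomparable. They are thus nonempty, and $\boldsymbol z\notin\gamma$. A superscript $i$ denotes the $i$-th copy. The instance $\boldsymbol x$ equals $\boldsymbol z$ on every copy.

Let $F$ have nogoods $\nu_1,\dots,\nu_M$. We may assume that $M\ge1$ and that no nogood is empty. Add a $k$-th variable occurring in no nogood.

*Tasks (C) and (Rel).* Let $\boldsymbol p_j$ be the model that equals $\boldsymbol y_{\nu_j(i)}$ on every copy $i$ assigned by $\nu_j$, and $\boldsymbol z$ on the other copies. Let $f$ be 0 exactly on
$$\gamma^k\cup\{\boldsymbol p_1,\dots,\boldsymbol p_M\}.$$
A tree of polynomial size computes $f$: take a trie for the $M$ points, and test membership in $\gamma^k$ wherever the trie rejects. We have $f(\boldsymbol x)=1$.

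The subset-minimal contrastive explanations are the minimal sets among
$$P_j=\Delta(\boldsymbol x,\boldsymbol p_j)\qquad\text{and}\qquad C_a=\bigcup_{i=1}^k c^i_{a_i}\quad(a\in\{1,\dots,\rho\}^k).$$
The sets $C_a$ are pairwise incomparable and meet the last copy, whereas no $P_j$ meets it. Moreover, $P_j\subseteq C_a$ if and only if $a$ extends $\nu_j$. So $C_a$ is subset-minimal exactly when $a$ satisfies $F$.

Consequently, a variable of $c_1^k$ is relevant if and only if $F$ is satisfiable. If $F$ is unsatisfiable, there are at most $M$ explanations to list.

*Tasks (A) and (G).* Add unconstrained variables $s_1,\dots,s_M$, called selectors, with two distinguished values 0 and 1. They are all 0 in $\boldsymbol x$. Let $Z_j$ be the box in which:

- $s_j=0$, and all other selectors equal 1;
- each copy $i$ assigned by $\nu_j$ equals $\boldsymbol y_{\nu_j(i)}$;
- every other copy lies in $\gamma$.

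Let $f$ be 0 exactly on $\bigcup_jZ_j$. A tree of polynomial size finds the first $j$ with $s_j=0$ and then tests membership in $Z_j$. Again $f(\boldsymbol x)=1$.

Call a set *trivial* if it contains a selector or meets all of $c_1^i,\dots,c_\rho^i$ for some $i$. A trivial subset-minimal abductive explanation $t$ has at most $|W|+1$ elements. Indeed, if $t$ meets all the repairs in copy $i$, then $t\cap W^i$ is already abductive. If $s_j\in t$, then fixing $s_j$ excludes every box except $Z_j$. By independence, $t$ excludes $Z_j$ within a single copy or through a single selector.

We claim that a nontrivial abductive explanation exists if and only if $F$ is satisfiable. Given such a $t$, choose each $a_i$ so that $t\cap c^i_{a_i}=\varnothing$. If $a$ extended $\nu_j$, the model $(\boldsymbol y_{a_1},\dots,\boldsymbol y_{a_k})$ with the selector values of $Z_j$ would lie in $Z_j$ and agree with $\boldsymbol x$ on $t$. So $a$ satisfies $F$.

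Conversely, let $a$ satisfy $F$, and put $t_a=\bigcup_i(W^i\setminus c^i_{a_i})$. Each $\nu_j$ assigns some $i$ a value other than $a_i$. By incomparability, $t_a$ meets $c^i_{\nu_j(i)}$, so it excludes $Z_j$. Hence $t_a$ is abductive, and all its subsets are nontrivial. It is also closed, since it is the agreement set of $\boldsymbol x$ with a model in which all selectors equal 1. Thus the outputs of both (A) and (G) contain a nontrivial set.

If $F$ is unsatisfiable, all subset-minimal abductive explanations are trivial. There are then polynomially many of them, and hence polynomially many most general explanations.

*Deciding $F$.* For a listing task, run the algorithm for the time it would need if $F$ were unsatisfiable. If it has not stopped, $F$ is satisfiable. Otherwise, inspect its output as above. Finally, Boolean CNF satisfiability reduces to the $\rho$-ary nogood problem by forbidding the extra values with unary nogoods. This gives hardness. □

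**$\Sigma$ is a conjunction of independent theories** We now give reductions in the opposite direction.

**Definition 4.** *Fix a tractable class and an integer $r\ge1$. A theory is* $r$-decomposed *if it is given as a conjunction of independent theories $\Sigma_1,\dots,\Sigma_k$ over a partition $V_1,\dots,V_k$ of $V$, where each $\Sigma_i$ is an unconstrained variable, a categorical theory of any size, or a member of the class with branching number at most $r$.*

Write $\rho_i=\rho(\Sigma_i)$. Let $\mathcal O$ be the set of boxes of the leaves that contain a model and have a class other than $f(\boldsymbol x)$. For $\gamma\in\mathcal O$, let $\mathcal R_i(\gamma)$ be the nonempty set of repairs in component $i$. These sets are computable in polynomial time by Proposition 1. A set $t$ is abductive if and only if

$$\text{for each }\gamma\in\mathcal O\text{ there is an }i\text{ such that }t\cap V_i\text{ meets every member of }\mathcal R_i(\gamma).\tag{1}$$

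In Propositions 3 to 5, every SAT call has polynomial size and shape $(\rho_1,\dots,\rho_k)$. Exhaustive search answers it by trying at most $\prod_i\rho_i$ assignments.

**Proposition 3.** *For fixed $r$, tasks (C) and (Rel) under $r$-decomposed theories can be solved in time $N^{O(1)}$ with such SAT calls, and hence in time $\rho(\Sigma)N^{O(1)}$.*

*Proof.* Let $\mathcal B$ be the set of explanations listed so far. Another one exists if and only if, for some $\gamma\in\mathcal O$, a union $c=\bigcup_ic_i$ with $c_i\in\mathcal R_i(\gamma)$ includes no member of $\mathcal B$. For each $\gamma$, this is one SAT call with variables $c_i$. The clause for $b\in\mathcal B$ says that $b\cap V_i\not\subseteq c_i$ for some $i$.

Given such a $c$, use (1) to enlarge $V\setminus c$ to a maximal non-abductive set. Its complement is a new subset-minimal contrastive explanation.

For the relevance of $v$, use the same variables and require $v\in c$. For each $\gamma'\in\mathcal O$ and each $j$, add the following clause: some $c_i$ includes no member of $\mathcal R_i(\gamma')$, or $c_j$ strictly includes no member of $\mathcal R_j(\gamma')$. Together, these clauses say that $c$ is subset-minimal. □

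For abductive explanations, one could list all repairs and dualize the resulting hypergraph. That would place $\rho(\Sigma)$ inside the quasi-polynomial. To keep the dependence linear, we solve a more general dualization problem.

Let $L_1,\dots,L_k$ be finite lattices, and let $\mathcal O$ be a set of *obstacles*. For each obstacle $\gamma$ and each $i$, we are given a nonempty set $M_i(\gamma)\subseteq L_i$ of size at most $\rho_i$.

An element $u\in L_i$ *blocks* $\gamma$ if $u\not\le u'$ for every $u'\in M_i(\gamma)$. A vector in $\prod_iL_i$ blocks $\gamma$ if one of its coordinates does. It is *sufficient* if it blocks every obstacle. Given a set $\mathcal B$ of sufficient vectors, a *witness* is a sufficient vector $t$ such that no $b\in\mathcal B$ satisfies $b\le t$. When all $\rho_i$ equal 1, finding a witness is the usual dualization problem over a product of lattices.

Our algorithm uses a known solution to discard many obstacles at once. This idea comes from hypergraph dualization [Fredman and Khachiyan, 1996; Boros and Makino, 2009]. The additional ingredient is that, when no such step is available, only $\rho_i$ values remain possible in coordinate $i$.

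**Proposition 4.** *Fix $r$. Suppose that all $\rho_i\le r$ and that the lattices are given by their order tables. For inputs of size $N$, a witness can be found, or shown not to exist, in time $N^{O(\log N)}$ with SAT calls of shape $(\rho_1,\dots,\rho_k)$. In particular, dualization over a product of arbitrary explicitly given lattices takes time $N^{O(\log N)}$.*

*Proof.* Put $\delta=(r+1)^{-2}\le1/4$. Identify $u\in L_i$ with the vector having $u$ in coordinate $i$ and least elements elsewhere. Least elements block nothing.

Relative to a nonempty set $\Lambda\subseteq\mathcal O$, the *share* of a vector is the fraction of $\Lambda$ that it blocks. Share is monotone. Call $u\in L_i$ a *core* if its share is less than $\delta$ and every $u'>u$ in $L_i$ has share greater than $1-\delta$.

*There are at most $\rho_i$ cores in $L_i$.* Suppose there are $\rho_i+1$. Let $\gamma\in\Lambda$. If none of these cores blocks $\gamma$, two of them lie below the same member of $M_i(\gamma)$, so their join does not block $\gamma$. Thus every obstacle in $\Lambda$ is either blocked by one of the cores or left unblocked by the join of two.

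The join of two distinct cores is strictly above at least one of them, so it leaves a fraction less than $\delta$ unblocked. Summing over the cores and their pairs gives
$$1<\delta\left(\rho_i+1+\binom{\rho_i+1}{2}\right)\le\delta(r+1)^2=1,$$
a contradiction.

*The algorithm.* We explore a tree of vectors $K$, starting from the least vector. At a node $K$, let $\Lambda$ be the set of obstacles that $K$ does not block. If $\Lambda$ is empty, test whether $K$ is a witness. Otherwise, do the following.

1. For each $i$, form a list of *candidates* in $L_i$ and a list of at most $\rho_i$ *finalists*. Here all elements are candidates, and the finalists are the cores.
2. Make one SAT call to look for a witness all of whose coordinates are finalists. There is one clause for each $\gamma\in\mathcal O$ and one for each $b\in\mathcal B$.
3. Define the *moves* to be the candidates and the vectors $b^{-i}$, obtained from some $b\in\mathcal B$ by replacing coordinate $i$ with the least element. For each move $w$ of share at least $\delta$, explore the child $K\vee w$.

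Each step multiplies $|\Lambda|$ by at most $1-\delta$. The depth is therefore $O(\log N)$, and each node has polynomially many children. Every vector returned is a witness.

*Completeness.* Suppose that a witness exists, and let $t$ be a maximal one. Starting at the root, follow children below $t$ for as long as possible. If the final node has $\Lambda=\varnothing$, it is a witness. Otherwise, at that node,

$$\text{every move }w\le t\text{ has share less than }\delta.\tag{2}$$

Take $u>t_i$ in $L_i$. Replacing $t_i$ with $u$ gives a sufficient vector that is not a witness. So some $b\in\mathcal B$ has $b_i\le u$ and $b^{-i}\le t$. The vector $b$ blocks every obstacle, while $b^{-i}$ has share less than $\delta$. Hence

$$\text{for every }u>t_i\text{, some }b\in\mathcal B\text{ has }b_i\le u\text{ with }b_i\text{ of share greater than }1-\delta.\tag{3}$$

Since $t_i$ is a candidate, (2) and (3) show that it is a core. All coordinates of $t$ are thus finalists, and the SAT call at this node succeeds. □

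For task (A), the lattices are power sets and may be too large to list. We show that polynomially many candidates still suffice.

**Proposition 5.** *For fixed $r$, task (A) under $r$-decomposed theories can be solved in time $N^{O(\log N)}$ with SAT calls of shape $(\rho_1,\dots,\rho_k)$, and hence in time $\rho(\Sigma)N^{O(\log N)}$. The same holds for (G), provided that all $\rho_i\le r$ and that $N$ also counts the closed sets of the individual components.*

*Proof.* Put $M_i(\gamma)=\{V_i\setminus c:c\in\mathcal R_i(\gamma)\}$. For (A), let $L_i$ be the power set of $V_i$. For (G), let $L_i$ be the lattice of closed subsets of $V_i$, which contains $M_i(\gamma)$. Closure acts separately on independent components. By (1), the required explanations are in both cases the minimal sufficient vectors.

Let $\mathcal B$ contain those already listed. Any further one is a witness. Conversely, lowering the coordinates of a witness while it stays sufficient produces a further one. It is therefore enough to find witnesses.

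For (G), generate each $L_i$ from the closure of the empty set by repeatedly adding a variable and closing. Then apply Proposition 4.

For (A), run the same algorithm with smaller lists. We must compute them in polynomial time and show that (2) and (3) still force $t_i$ to be a finalist. Call a *piece* either a singleton of $V_i$ or a set $b_i\setminus\{v\}$ with $b\in\mathcal B$ and $v\in V_i$.

*Components with $\rho_i\le r$.* Consider the pairs $(\gamma,c)$ with $\gamma\in\Lambda$ and $c\in\mathcal R_i(\gamma)$. There are at most $r|\Lambda|$ of them. A set *hits* a pair if it meets $c$, and the pair *survives* the set otherwise. For $U\subseteq V_i$, define
$$\widehat U=\{v\in V_i:\{v\}\text{ hits fewer than }|\Lambda|/4\text{ of the pairs surviving }U\}.$$
The candidates are all sets $U$ and $\widehat U$, where $U$ is a union of at most $4r$ pieces. The finalists are the candidates that are cores. Being a core is tested by adding one variable at a time, and there are at most $\rho_i$ cores by the proof of Proposition 4.

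Assume (2) and (3). Start with $U=\varnothing$. While some piece included in $t_i$ hits at least $|\Lambda|/4$ surviving pairs, add it to $U$. This stops after at most $4r$ steps. We claim that $\widehat U=t_i$.

Singletons are pieces, so the stopping condition gives $t_i\subseteq\widehat U$. Now let $v\in V_i\setminus t_i$. By (3), some $b_i\subseteq t_i\cup\{v\}$ has share greater than $1-\delta$. By (2), $U$ has share less than $\delta$. Thus more than $|\Lambda|/2$ obstacles are blocked by $b_i$ and not by $U$. Each gives a surviving pair hit by $b_i$. The piece $b_i\setminus\{v\}$ is included in $t_i$, so it hits fewer than $|\Lambda|/4$ surviving pairs. Hence $\{v\}$ hits more than $|\Lambda|/4$ of them, and $v\notin\widehat U$.

So $t_i$ is a candidate. By (2) and (3) it is a core, and therefore a finalist.

*Categorical components of any size.* Write $V_i=\{e_0,\dots,e_{q-1}\}$, with $e_0$ true in $\boldsymbol x$. The candidates are the pieces and $V_i\setminus\{e_0\}$.

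If $V_i$ has share less than $\delta$, let it be the only finalist. In this case (3) gives $t_i=V_i$.

Otherwise, let the finalists be the $q-1$ sets $V_i\setminus\{e_0,e_a\}$ with $a\ne0$. The candidates $\{e_0\}$ and $V_i\setminus\{e_0\}$ meet every nonempty repair, so they have the same share as $V_i$. By (2), $t_i$ misses $e_0$ and some $e_a$.

Suppose it also misses a third variable $e_{a'}$. Apply (3) to $t_i\cup\{e_a\}$ and $t_i\cup\{e_{a'}\}$, obtaining $b_i$ and $b_i'$. Neither contains $e_0$. All nonempty repairs have the form $\{e_0,e_g\}$, so an obstacle blocked by both sets is blocked by $b_i\cap b_i'$. This intersection is included in the piece $b_i\setminus\{e_a\}\subseteq t_i$. That piece then has share greater than $1-2\delta\ge\delta$, contradicting (2). Hence $t_i$ is a finalist. □

In particular, consider a tree over independent Boolean, numerical and closed-world categorical attributes, the latter with $q_1,\dots,q_s$ values. Its subset-minimal abductive explanations can be listed in time $\prod_j(q_j-1)\cdot N^{O(\log N)}$, with an absolute constant in the exponent.

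The two directions now give our main result.

**Proposition 6.** *Fix any theory $R$ and any of the tasks (C), (A), (G) and (Rel). The infimum of the $b\ge1$ such that the task can be solved under $R^k$ in time $b^k\,\mathrm{qp}(N)$ is exactly $\rho(R)^\sigma$.*

*Proof.* Put $\rho=\rho(R)$. Each component has a bounded number of closed sets, so Propositions 3 and 5 apply to all four tasks. They reduce the task to $\mathrm{qp}(N)$ SAT calls. After eliminating one-valued variables, each call is $\rho$-ary and has at most $k$ variables. If $\rho=1$, the result follows. Assume $\rho\ge2$.

Apply Lemma 1 with $p=\rho$ and $p'=2$. For every $\varepsilon>0$, a call can be answered in time
$$2^{\varepsilon k}\,(2^{\varepsilon k}\rho^k)^{\sigma+\varepsilon}\,\mathrm{qp}(N).$$
Letting $\varepsilon$ tend to 0 shows that the infimum is at most $\rho^\sigma$.

Conversely, suppose the task takes time $\rho^{ck}\mathrm{qp}(N)$. Apply Lemma 1 with $p=2$ and $p'=\rho$ to a CNF formula with $n$ variables. Decide each resulting formula by Proposition 2. The total time is $2^{(\varepsilon+c(1+\varepsilon))n}\mathrm{qp}(N)$. Hence $\sigma\le\varepsilon+c(1+\varepsilon)$ for every $\varepsilon>0$, so $\sigma\le c$. □

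**$\Sigma$ ranges over a class of theories** Call a class *closed under copies* if, for each member $R$, it contains all the theories $R^k$, with representations computable in polynomial time.

**Proposition 7.** *Let $\mathcal T$ be a tractable class closed under copies.*

- *If all its members have branching number 1, then (C), (Rel) and finding a minimum-size contrastive explanation take time polynomial in the input. Tasks (A) and (G) take time $\mathrm{qp}(N)$.*
- *Otherwise, (C), (A), (G) and (Rel) are hard.*

*For Boolean theories, the first case holds exactly when every member of $\mathcal T$ is Krom.*

*Proof.* The second case is Proposition 2, and the last assertion is Proposition 1.

In the first case, each $\gamma\in\mathcal O$ has one repair $c_\gamma$, computable in polynomial time. The subset-minimal contrastive explanations are the minimal sets among the $c_\gamma$. This gives the polynomial bounds. Task (A) follows from Proposition 5.

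For (G), discard the variables that are constant on $[\Sigma]$. A remaining variable $v$ lies in $\mathrm{cl}(t)$ exactly when $t$ meets the unique repair to the box $(v\ne x_v)$. Closure thus commutes with union. The closed sets are the ideals of a computable preorder, and each $c_\gamma$ is a filter.

Elbassioni [2020] solves the following problem in quasi-polynomial time: given ideals and filters of a poset, with each ideal meeting each filter, find an ideal that meets all the filters and includes none of the given ideals, or report that none exists. Apply this to the explanations found so far and the $c_\gamma$, after identifying equivalent variables. Minimizing the answer gives the next explanation. □

**$\Sigma$ is built from a constraint language** Let $\Gamma$ be a fixed finite set of relations over a finite domain $D$. A *$\Gamma$-theory* is a satisfiable conjunction of constraints, each applying a relation of $\Gamma$ to a tuple of variables. Repeated and unconstrained variables are allowed. A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves all its relations when applied coordinatewise.

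**Proposition 8.** *If $\Gamma$ has a ternary polymorphism $g$ satisfying*
$$g(a,a,b)=g(a,b,a)=a\quad\text{and}\quad g(a,b,c)\in\{b,c\}\qquad\text{for all }a,b,c\in D,$$
*then the upper bounds of Proposition 7 hold for $\Gamma$-theories. Otherwise, (C), (A), (G) and (Rel) are hard for $\Gamma$-theories.*

*Proof.* Such a $g$ is a majority operation that preserves every subset of $D$. Constraints preserved by a majority operation are solvable in polynomial time [Jeavons *et al.*, 1997], so $\Gamma$-theories are tractable.

Let $\boldsymbol y,\boldsymbol z$ be models in a box $\gamma$. The model $g(\boldsymbol x,\boldsymbol y,\boldsymbol z)$ lies in $\gamma$ and differs from $\boldsymbol x$ only within $\Delta(\boldsymbol x,\boldsymbol y)\cap\Delta(\boldsymbol x,\boldsymbol z)$. So $\rho=1$, and Proposition 7 applies.

For the converse, let $R$ be the indicator problem of Jeavons *et al.* [1997]. It is a $\Gamma$-theory with variable set $D^3$ whose models are the ternary polymorphisms. The projections $\pi_1,\pi_2,\pi_3$ are among them. Let $\gamma$ restrict each variable $(a,b,c)$ to $\{b,c\}$. This box contains $\pi_2$ and $\pi_3$.

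If $\rho(R)=1$, some model $g\in\gamma$ differs from $\pi_1$ only within $\Delta(\pi_1,\pi_2)\cap\Delta(\pi_1,\pi_3)$. This $g$ satisfies the displayed conditions. So if no such polymorphism exists, then $\rho(R)\ge2$ and Proposition 2 applies. □

Over larger domains, an arbitrary majority polymorphism is not enough. The order on $\{0,1,2\}$ is preserved by the median. Yet under $u\le v\le w$, the model $(1,1,1)$ has two repairs to the box $(v\ne1)$.

It remains to establish the hardness entries in the first two rows of Table 1.

**Proposition 9.** *Let $\Gamma$ be a finite Boolean language containing equality.*

1. *If $\Gamma$ is not Krom, finding a minimum-size contrastive explanation is NP-hard.*
2. *If $\Gamma$ is not Krom, Horn, dual Horn or affine, finding one subset-minimal explanation of either kind is NP-hard.*

*Proof.* (1) It suffices to prove hardness of the following problem: given a model $\boldsymbol x$, a box $\gamma$ and some *counted* variables, find the least number of counted variables changed by a model in $\gamma$. Indeed, suppose there are $n$ variables. Tie $n+2$ fresh variables to each counted one by equality. Add an unconstrained variable that $\gamma$ forces to change, and let $f$ be 0 exactly on $\gamma$. The optimum is the minimum explanation size divided by $n+2$, rounded down.

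A non-Krom relation $R\in\Gamma$ has a prime implicate $\ell_1\vee\dots\vee\ell_p$ with $p\ge3$. Let $T$ be the set of truth values of $(\ell_1,\ell_2,\ell_3)$ in the models where the remaining literals are false. We have $000\notin T$, and primality gives $100,010,001\in T$. Two of the three literals have the same sign. By renumbering, and exchanging 0 and 1 everywhere if necessary, we may assume that $\ell_2$ and $\ell_3$ are positive.

A *gadget* is a copy of $R$ in which $\gamma$ makes $\ell_4,\dots,\ell_p$ false, and in which $\boldsymbol x$ realizes one of $100$, $010$ and $001$. Its variables are fresh unless stated otherwise.

Suppose first that $011\in T$. Given a graph, take a counted variable with initial value 0 for each vertex. For each edge $uv$, add a gadget with $\ell_2=u$, $\ell_3=v$ and initial state $100$, and let $\gamma$ make $\ell_1$ false. The gadget imposes exactly $u\vee v$. The optimum is the size of a minimum vertex cover.

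Suppose now that $011\notin T$. A gadget with $\ell_1$ false in $\gamma$ imposes exactly $u\ne v$. It can be used whenever the initial values of $u$ and $v$ are not both 1. A path of these gadgets through one fresh variable of initial value 0 imposes $u=v$. A path through two imposes $u\ne v$. Both paths work whatever the initial values of $u$ and $v$.

By linking a new gadget to existing variables in this way, we can impose $T$ on any three literals. A coordinate may also be fixed by $\gamma$ or left free. There are three cases.

- If $T$ contains $110$ or $101$, fixing the corresponding coordinate to 0 gives a binary clause.
- If $T=\{100,010,001\}$, leaving one coordinate free gives a binary clause on the negations of the other two.
- Otherwise, $T=\{100,010,001,111\}$.

The first two cases again encode vertex cover. In the third, take an uncounted variable for each vertex. For each edge $uv$, take a counted variable $e$ with initial value 0, and impose $e\oplus u\oplus v=1$. The optimum is the least number of edges left uncut by a bipartition. Both graph problems are NP-hard [Garey and Johnson, 1979].

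(2) For such a $\Gamma$, every Boolean relation is definable by an existentially quantified conjunction of $\Gamma$-constraints with constants [Schaefer, 1978]. We combine this with a reduction of Audemard *et al.* [2023].

Given a 3-CNF formula $\alpha$ and a fresh variable $z$, define $C\vee z$ for each clause $C$ of $\alpha$. Keep the quantified variables as ordinary ones, and replace the constants with two variables $o_0,o_1$. A model $\boldsymbol x$ with $z=1$, $o_0=0$ and $o_1=1$ can be constructed in polynomial time. Let $f$ be 0 exactly when $z=0$, $o_0=0$ and $o_1=1$. Then $\alpha$ is satisfiable if and only if a contrastive explanation exists, which holds if and only if the empty set is not abductive. □

## 5 Conclusion

Unless P = NP, a tractable class of Boolean theories closed under copies allows output-polynomial listing of subset-minimal contrastive explanations exactly when all its members are Krom. The same frontier governs quasi-polynomial listing of abductive explanations, unless NP has quasi-polynomial algorithms. For independent copies of a fixed theory $R$, the cost beyond this frontier is that of $\log_2\rho(R)$ satisfiability variables per copy.

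This has a direct consequence for modelling. An open-world categorical attribute is Krom and contributes no exponential factor. Adding the clause that makes its $q$ values exhaustive raises its branching number to $q-1$.

Two questions remain. The exact exponent is established only for independent copies, and overlapping constraints may cost more. Classes that are not closed under copies are not classified by our results.
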